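# An Elementary Proof of the Sampling Dependent Spectral Error Bound for Column Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study column subset selection when the columns are drawn independently from a fixed distribution. Yang, Zhang, Jin and Zhu (2015) bounded the spectral error of this method through two quantities that compare the distribution with the statistical leverage scores. Their proof combines a pseudo-inverse error bound with the matrix Chernoff and matrix Bernstein inequalities. We give a short proof that needs none of the three. It follows a single number that never increases as columns are added, and bounds its expected decrease by the Cauchy–Schwarz inequality. The argument (i) proves the theorem with its original constants and failure probability, (ii) shows that one of the two quantities can be deleted from the bound, and (iii) also bounds the Frobenius error.

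## 1. Introduction

For a matrix $A\in\mathbb R^{m\times n}$, **column subset selection (CSS)** seeks a few columns whose span approximates all of $A$. If $C\in\mathbb R^{m\times \ell}$ holds the chosen columns and $P_C$ is the orthogonal projector onto their span, the error is
$$\|A-P_CA\|_\xi ,\qquad \xi\in\{2,F\}.$$
The benchmark is the error of the rank-$k$ truncated singular value decomposition $A_k$.

Yang et al. (2015) considered $\ell$ independent draws with probabilities proportional to arbitrary scores $\mathbf s=(s_1,\dots,s_n)$. They proved that, with high probability,
$$\|A-P_CA\|_2\le(1+\epsilon(\mathbf s))\,\|A-A_k\|_2 ,$$
where $\epsilon(\mathbf s)$ is an explicit function of $\mathbf s$ and the **statistical leverage scores (SLS)** of $A$.

We give a simpler proof of this theorem. We replace the top $k$ singular values of $A$ by $1$, rescale the remaining ones, and run Gram–Schmidt on the sampled columns of the resulting matrix. The squared norm of the top part that remains uncaptured starts at $k$. While it exceeds $1/2$, each draw shrinks it by a fixed factor in expectation. Once it is at most $1/2$, the sampled columns of $A$ itself are good. Markov's inequality then finishes the proof. No external theorem beyond basic linear algebra and probability is used.

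Section 2 discusses earlier work and Section 3 fixes notation. Section 4 states the results, and Section 5 proves them. Sections 6 and 7 contain a discussion and conclusions.

## 2. Related Work

**Independent sampling.** The proof of Yang et al. (2015), the only one of their theorem that we know, has three ingredients.

1. A structural inequality (Halko et al., 2011; Boutsidis et al., 2011) reduces the error to $\|\Omega_2\Omega_1^\dagger\|_2$. Here $\Omega_1$ and $\Omega_2$ are rescaled samples of the leading and trailing right singular vectors.
2. The matrix Chernoff bound (Tropp, 2012) controls $\lambda_{\min}(\Omega_1\Omega_1^\top)$.
3. The matrix Bernstein inequality (Recht, 2011) controls $\|\Omega_2\Omega_1^\top\|_2$.

For the Frobenius norm, relative error bounds for sampling by the SLS go back to Drineas et al. (2008). Combined with the analysis of Sarlós (2006), they show that $O(k\log k+k/\varepsilon)$ columns give relative error $1+\varepsilon$ with constant probability; see Cohen et al. (2017, Section 2.5). These arguments also need matrix concentration. So does the analysis of ridge leverage scores by Cohen et al. (2017), whose rescaling of the spectrum is similar in spirit to ours.

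**Greedy and adaptive selection.** Measuring the progress made by one column is standard when the selection rule depends on the current residual. Çivril and Magdon-Ismail (2012) greedily fit the leading singular vectors. Altschuler et al. (2016, Lemma 2) use Cauchy–Schwarz to bound the gain of a greedy step from below, and our Lemma 2 is an inequality of the same kind. Expected residuals also drive the analysis of adaptive sampling (Deshpande et al., 2006) and of randomly pivoted Cholesky (Chen et al., 2025). Epperly (2026) and Divan and Gilles (2026) give more recent bounds for randomly pivoted methods.

**Contraction in expectation.** The geometric decay in our proof resembles that of the randomized Kaczmarz method (Strohmer and Vershynin, 2009). Turning such decay into a tail bound is the multiplicative drift argument of Doerr and Goldberg (2010), which we reproduce in Section 5.2.

Our contribution is to apply these one-step ideas to a fixed, non-adaptive distribution, through an auxiliary matrix for which a constant threshold certifies the desired error.

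## 3. Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $\rho$ and singular values $\sigma_1\ge\sigma_2\ge\cdots$, and let $1\le k<\rho$. Let the orthonormal columns of $V_1\in\mathbb R^{n\times k}$ be top $k$ right singular vectors. Put
$$A_k=AV_1V_1^\top,\qquad B=A-A_k .$$
Then $BV_1=0$, $\|B\|_2=\sigma_{k+1}$ and $\|B\|_F^2\le(\rho-k)\sigma_{k+1}^2$. Write $V_1^\top=(\mathbf v_1,\dots,\mathbf v_n)$. The SLS are $s_i^*=\|\mathbf v_i\|_2^2$.

Let $s_1,\dots,s_n\ge0$ sum to $k$. Indices $i_1,\dots,i_\ell$ are drawn independently, with $i$ having probability $p_i=s_i/k$. The matrix $C$ consists of columns $i_1,\dots,i_\ell$ of $A$. The two quantities of Yang et al. are
$$c(\mathbf s)=\max_i\frac{s_i^*}{s_i},\qquad q(\mathbf s)=\max_i\frac{\sqrt{s_i^*}}{s_i},$$
with $0/0$ read as $0$. We assume that $c=c(\mathbf s)$ is finite, since the statements below are otherwise empty. The only property of the distribution that we use is
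$$\|\mathbf v_i\|_2^2\le kc\,p_i\qquad\text{for all } i. \tag{1}$$

Finally, let $M=(I-P_C)AV_1$, so that $\|M\|_F=\|A_k-P_CA_k\|_F$. For $\xi\in\{2,F\}$,
$$\|A-P_CA\|_\xi^2\le\|A-P_CA_k\|_\xi^2\le\|B\|_\xi^2+\|M\|_F^2. \tag{2}$$
The first inequality holds because $A-P_CA=(I-P_C)(A-P_CA_k)$. The second holds because $A-P_CA_k=B+MV_1^\top$, and this matrix times its transpose is $BB^\top+MM^\top$.

All logarithms are natural.

## 4. Main Result

The following is Theorem 1 of Yang et al. (2015).

**Theorem 1.** *Let $0<\delta<1$. With probability at least $1-\delta-2k\exp(-\ell/[8kc(\mathbf s)])$,*
$$\|A-P_CA\|_2\le\sigma_{k+1}(1+\epsilon(\mathbf s)),$$
*where*
$$\epsilon(\mathbf s)=3\left[\sqrt{c(\mathbf s)\frac{k(\rho+1-k)\log(\rho/\delta)}{\ell}}+q(\mathbf s)\frac{k\log(\rho/\delta)}{\ell}\right].$$

We obtain it by choosing $t$ in a stronger tail bound.

**Theorem 2.** *For every $t>0$,*
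$$\Pr\big\{\|A_k-P_CA_k\|_F>t\big\}\le 2k\exp\left(-\frac{\ell}{kc(\mathbf s)\,\big(1+2\|A-A_k\|_F^2/t^2\big)}\right).$$

### 4.1 The role of the two quantities

Theorem 2 does not involve $q(\mathbf s)$. Accordingly, our proof shows that Theorem 1 holds, with the same probability, when $1+\epsilon(\mathbf s)$ is replaced by the smaller factor
$$\sqrt{1+\epsilon_0^2},\qquad \epsilon_0=3\sqrt{c(\mathbf s)\frac{k(\rho+1-k)\log(\rho/\delta)}{\ell}} . \tag{3}$$
The difference matters for leverage-based sampling, $\mathbf s=\mathbf s^*$. In that case $c(\mathbf s)=1$, while one tiny positive leverage score makes $q(\mathbf s)$ arbitrarily large.

### 4.2 Further consequences

**Rank-$k$ approximation.** We prove the bound (3) for $\|A-P_CA_k\|_2$. The matrix $P_CA_k$ has rank at most $k$ and its columns lie in the span of $C$. The bound therefore holds for the best approximation with these two properties, which gives Theorem 2 of Yang et al. as well.

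**Frobenius norm.** Yang et al. asked for a sampling dependent Frobenius bound in terms of $c(\mathbf s)$ and $q(\mathbf s)$. The following one needs only $c(\mathbf s)$.

**Corollary 3.** *Let $0<\delta<1$, and suppose that $\theta:=kc(\mathbf s)\log(2k/\delta)/\ell\le1/2$. With probability at least $1-\delta$, for both $\xi=2$ and $\xi=F$,*
$$\|A-P_CA\|_\xi^2\le\|A-P_CA_k\|_\xi^2\le\|A-A_k\|_\xi^2+4\theta\,\|A-A_k\|_F^2 .$$

## 5. Analysis

Fix $t>0$ and define
$$Z=\begin{pmatrix}V_1^\top\\ B/t\end{pmatrix},\qquad \beta=\frac{\|B\|_F^2}{t^2}.$$
Let $P_j$ be the orthogonal projector onto the span of columns $i_1,\dots,i_j$ of $Z$, with $P_0=0$. Set
$$R_j=(I-P_j)Z,\qquad \Phi_j=\|R_jV_1\|_F^2 .$$
The subspaces are nested, so $\Phi_j$ never increases. Since $ZV_1=\binom{I_k}{0}$, we have $\Phi_0=k$. Since $Z(I-V_1V_1^\top)=\binom{0}{B/t}$, we also have
$$\|R_j\|_F^2=\Phi_j+\|R_j(I-V_1V_1^\top)\|_F^2\le\Phi_j+\beta. \tag{4}$$

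The first lemma says that it suffices to bring $\Phi_j$ down to $1/2$.

**Lemma 1.** *If $\Phi_\ell\le1/2$, then $\|M\|_F\le t$.*

*Proof.* The block matrix $N=\big(M\;\;\;t(I-P_C)\big)$ satisfies
$$NZ=(I-P_C)(AV_1V_1^\top+B)=(I-P_C)A .$$
Columns $i_1,\dots,i_\ell$ of the right side vanish, so $NP_\ell=0$. Hence $M=NZV_1=NR_\ell V_1$. Moreover, $\|N\|_2^2=\|MM^\top+t^2(I-P_C)\|_2\le\|M\|_F^2+t^2$. Therefore
$$\|M\|_F^2\le\|N\|_2^2\,\Phi_\ell\le\tfrac12\big(\|M\|_F^2+t^2\big),$$
which rearranges to the claim. ∎

### 5.1 Bounding the decrease in one step

Write $\mathrm E_j$ for expectation conditional on $i_1,\dots,i_j$.

**Lemma 2.** *For $0\le j<\ell$,*
$$\Phi_j^2\le kc\,(\Phi_j+\beta)\;\mathrm E_j[\Phi_j-\Phi_{j+1}].$$

*Proof.* Let $\mathbf r_1,\dots,\mathbf r_n$ be the columns of $R_j$, and let $G=R_jV_1=\sum_i\mathbf r_i\mathbf v_i^\top$. Put $\mathbf w_i=\mathbf r_i/\|\mathbf r_i\|_2$, or $\mathbf w_i=0$ if $\mathbf r_i=0$.

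If the next index drawn is $i$, the Gram–Schmidt step gives $R_{j+1}=(I-\mathbf w_i\mathbf w_i^\top)R_j$, and so $\Phi_j-\Phi_{j+1}=\|G^\top\mathbf w_i\|_2^2$. On the other hand,
$$\Phi_j=\operatorname{tr}(G^\top G)=\sum_i\mathbf v_i^\top G^\top\mathbf r_i\le\sum_i\|\mathbf r_i\|_2\,\|\mathbf v_i\|_2\,\|G^\top\mathbf w_i\|_2 .$$
By Cauchy–Schwarz, followed by (4) and (1),
$$\Phi_j^2\le\|R_j\|_F^2\sum_i\|\mathbf v_i\|_2^2\,\|G^\top\mathbf w_i\|_2^2\le(\Phi_j+\beta)\,kc\sum_ip_i\|G^\top\mathbf w_i\|_2^2 .$$
The last sum equals $\mathrm E_j[\Phi_j-\Phi_{j+1}]$. ∎

### 5.2 Bounding the failure probability

*Proof of Theorem 2.* Let $\eta=1/[kc(1+2\beta)]$. Let $X_j=\Phi_j$ if $\Phi_j>1/2$, and $X_j=0$ otherwise.

If $\Phi_j>1/2$, then $\Phi_j+\beta\le(1+2\beta)\Phi_j$, and Lemma 2 gives $\mathrm E_j\Phi_{j+1}\le(1-\eta)\Phi_j$. If $\Phi_j\le1/2$, then $X_{j+1}=0$ by monotonicity. In both cases $\mathrm E_jX_{j+1}\le e^{-\eta}X_j$, so $\mathrm EX_\ell\le ke^{-\eta\ell}$. By Lemma 1 and Markov's inequality,
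$$\Pr\{\|M\|_F>t\}\le\Pr\{X_\ell>1/2\}\le2ke^{-\eta\ell}. \qquad ∎$$

*Proof of Theorem 1.* Take $t=\epsilon_0\sigma_{k+1}$, with $\epsilon_0\le\epsilon(\mathbf s)$ as in (3). When $\|M\|_F\le t$, inequality (2) gives
$$\|A-P_CA\|_2\le\|A-P_CA_k\|_2\le\sigma_{k+1}\sqrt{1+\epsilon_0^2}\le\sigma_{k+1}(1+\epsilon(\mathbf s)).$$
It remains to evaluate the failure probability in Theorem 2. For this choice of $t$,
$$\beta\le\frac{\rho-k}{\epsilon_0^2}\le\frac{\ell}{9kc\log(\rho/\delta)} .$$

- If $\beta\le1$, then $1+2\beta\le3$, and the failure probability is at most $2k\exp(-\ell/[3kc])$.
- If $\beta>1$, then $1+2\beta\le3\beta$, and it is at most $2k(\delta/\rho)^3$. This is at most $\delta$ because $\rho\ge k+1$.

In either case it is at most $\delta+2k\exp(-\ell/[8kc])$. ∎

*Proof of Corollary 3.* Take $t^2=4\theta\|B\|_F^2$. Then $1+2\beta=1+1/(2\theta)\le1/\theta$, so Theorem 2 bounds the failure probability by $2k\exp(-\theta\ell/[kc])=\delta$. Now apply (2). ∎

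## 6. Discussions and Open Problems

The original proof estimates two sampled matrices, and the rescaling by $1/\sqrt{s_i}$ lets a rarely drawn column contribute a large summand to one of them. The quantity $q(\mathbf s)$ bounds that summand in the Bernstein inequality. An orthogonal projection, however, can only improve when a column is added. By working with the projection directly, we need only the mean gain of a draw, and no variance or almost sure bound. The factor $k$ in the failure probability, which previously came from the dimension in the matrix Chernoff bound, is here the starting value $\Phi_0$.

Our argument concerns only the span of the sample. It does not show that the rescaled sample is a subspace embedding, and it does not analyze the reweighted least squares estimator. For constant $\delta$, the error term in Corollary 3 also carries a factor $\log k$ that the Frobenius bounds cited in Section 2 avoid.

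Since $\sum_is_i=\sum_is_i^*$, we always have $c(\mathbf s)\ge1$, with equality at $\mathbf s=\mathbf s^*$. Our bounds are therefore best for leverage-based sampling. Yang et al. observed in experiments that scores proportional to $\sqrt{s_i^*}$ can do better. It would be interesting to explain this by a finer estimate of the exact one-step gain $\sum_ip_i\|G^\top\mathbf w_i\|_2^2$.

## 7. Conclusions

The sampling dependent spectral bound of Yang et al. follows from Gram–Schmidt, Cauchy–Schwarz and Markov's inequality, applied to one auxiliary matrix. The same proof removes the dependence on $q(\mathbf s)$ and covers rank-$k$ approximation and the Frobenius norm.

## References

- J. Altschuler, A. Bhaskara, G. Fu, V. Mirrokni, A. Rostamizadeh and M. Zadimoghaddam. Greedy column subset selection: new bounds and distributed algorithms. *ICML*, 2016. arXiv:1605.08795.
- C. Boutsidis, P. Drineas and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *FOCS*, 2011. arXiv:1103.0995.
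- Y. Chen, E. N. Epperly, J. A. Tropp and R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025. arXiv:2207.06503.
- A. Çivril and M. Magdon-Ismail. Column subset selection via sparse approximation of SVD. *Theoret. Comput. Sci.*, 2012.
- M. B. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017. arXiv:1511.07263.
- A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.
- R. Divan and M. A. Gilles. Convergence rates of randomly pivoted methods for low-rank approximation. arXiv:2609.06287, 2026.
- B. Doerr and L. A. Goldberg. Drift analysis with tail bounds. *PPSN*, 2010.
- P. Drineas, M. W. Mahoney and S. Muthukrishnan. Relative-error CUR matrix decompositions. *SIAM J. Matrix Anal. Appl.*, 2008.
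- E. N. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
- N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 2011.
- B. Recht. A simpler approach to matrix completion. *J. Mach. Learn. Res.*, 2011.
- T. Sarlós. Improved approximation algorithms for large matrices via random projections. *FOCS*, 2006.
- T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *J. Fourier Anal. Appl.*, 2009.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- T. Yang, L. Zhang, R. Jin and S. Zhu. An explicit sampling dependent spectral error bound for column subset selection. *ICML*, 2015. arXiv:1505.00526.
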